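\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{\textbf{Quantum conditional independence has no dimension-free calculus in trace distance}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classical and quantum conditional independence obey the same four basic rules, the semigraphoid axioms. Classically, these rules survive small perturbations with errors that do not depend on the alphabets. We show that the quantum rules do not. We give nine conditional independence statements, on ten classical systems and one quantum system, from which the rules derive that a variable $X$ is independent of a pair $(Z,G)$. For every $\delta>0$ there is a state in which each of the nine holds to within trace distance $\delta$ of an exact quantum Markov chain, and yet $X$ is a uniformly random bit determined by $(Z,G)$. It follows that if a measure of conditional dependence is small near Markov chains and propagates smallness through the four rules, both uniformly in the dimension, then it vanishes on every state with a classical end system. This excludes such a calculus for the R\'enyi conditional mutual informations of order below one studied by Datta and Wilde, and for any nontrivial robust replacement. The same example rules out a robust smooth conditional mutual information with dimension-free symmetry and chain inequalities and the correct asymptotic rate. We also determine the scale of the failure. Every fixed derivation is valid up to a power of $\log\log d$, where $d$ bounds the smaller end system of its statements, and our example attains $\delta=O(1/\log\log d)$.
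\end{abstract}

\section{Introduction}

Most arguments about Markov chains, sufficient statistics and graphical models use only a few formal properties of conditional independence. Write $A\perp B|C$ when the random variables $A$ and $B$ are independent given $C$. The properties in question are the \emph{semigraphoid axioms} \cite{Dawid,Pearl}:
\begin{align}
A\perp B|C &\ \Longrightarrow\ B\perp A|C &&\text{(symmetry)},\label{eq:S}\\
A\perp BB'|C &\ \Longrightarrow\ A\perp B|C &&\text{(decomposition)},\label{eq:D}\\
A\perp BB'|C &\ \Longrightarrow\ A\perp B'|BC &&\text{(weak union)},\label{eq:W}\\
A\perp B|C\ \text{ and }\ A\perp B'|BC &\ \Longrightarrow\ A\perp BB'|C &&\text{(contraction)}.\label{eq:C}
\end{align}
We refer to \eqref{eq:D} and \eqref{eq:W} together as \emph{splitting}.

These rules tolerate errors. The quantity
\begin{equation}
\gamma(A;B|C)\equiv\tfrac12\left\Vert p_{ABC}-p_{BC}\,p_{A|C}\right\Vert_1
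\label{eq:gamma}
\end{equation}
agrees up to a factor of four with the variational distance from $p_{ABC}$ to the Markov distributions. It is symmetric, and it does not increase under \eqref{eq:D}. By the triangle inequality it at most doubles under \eqref{eq:W} and is subadditive under \eqref{eq:C}. So if the premises of a fixed derivation hold up to an error $\delta$, then its conclusion holds up to an error $O(\delta)$, whatever the sizes of the alphabets.

For a quantum state, $A\perp B|C$ means that the conditional mutual information
\begin{equation}
I(A;B|C)_\rho\equiv H(AC)_\rho+H(BC)_\rho-H(C)_\rho-H(ABC)_\rho
\end{equation}
vanishes. The state is then called a quantum Markov chain, and we call $A$ and $B$ its \emph{end systems}. An equivalent condition is that $\rho_{ABC}$ equals the Petz recovered state \cite{Petz,HJPW}
\begin{equation}
\mathcal R^P_{C\to AC}(\rho_{BC})\equiv\rho_{AC}^{1/2}\rho_C^{-1/2}\rho_{BC}\,\rho_C^{-1/2}\rho_{AC}^{1/2}.
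\end{equation}
The four rules remain true \cite{LP}, because of strong subadditivity \cite{LR} and the chain rule
\begin{equation}
I(A;BB'|C)=I(A;B|C)+I(A;B'|BC),
\label{eq:chain}
\end{equation}
and they underlie the theory of quantum graphical models \cite{LP,LZ}.

If errors are measured by $I(A;B|C)$ itself, then \eqref{eq:chain} propagates them without loss, as in the classical theory of approximate implication \cite{Kenig}. However, a perturbation of size $\delta$ in trace distance can change $I(A;B|C)$ by about $\delta\log d$, where $d$ is the dimension of the smaller end system \cite{AF,Winter}. The conditional mutual information can therefore be large for a state that is almost indistinguishable from a Markov chain. It can also be small for a state far from all Markov chains \cite{ILW,CSW}, although such a state is always approximately recoverable \cite{FR}. One would like a quantum counterpart of \eqref{eq:gamma}, which ignores small perturbations and still supports the rules.

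R\'enyi and smooth information measures are the natural candidates. Berta, Seshadreesan and Wilde \cite{BSW} proposed
\begin{align}
I_\alpha(A;B|C)_\rho&\equiv\frac{2}{\alpha-1}\log\left\Vert\rho_{BC}^{\frac{1-\alpha}{2}}\rho_C^{\frac{\alpha-1}{2}}\rho_{AC}^{\frac{1-\alpha}{2}}\rho_{ABC}^{\frac\alpha2}\right\Vert_2,\label{eq:Ia}\\
\widetilde I_\alpha(A;B|C)_\rho&\equiv\frac{2\alpha}{\alpha-1}\log\left\Vert\rho_{BC}^{\frac{1-\alpha}{2\alpha}}\rho_C^{\frac{\alpha-1}{2\alpha}}\rho_{AC}^{\frac{1-\alpha}{2\alpha}}\rho_{ABC}^{\frac12}\right\Vert_{2\alpha}.\label{eq:Ita}
\end{align}
Datta and Wilde \cite{DW} proved, for positive definite states and a range of orders, that these vanish exactly on Markov chains. Their zero sets thus obey \eqref{eq:S}--\eqref{eq:C}. They asked what can be said of the states on which these quantities are nearly zero, and recoverability bounds for such states were obtained in \cite{W15,DupW}.

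Two further families have appeared recently. Rubboli, Arqand and Wilde \cite{RAW} introduced log-Euclidean quantities with chain rules that mix several orders; the inequality corresponding to contraction involves an order above one. George, Berta and Tomamichel \cite{GBT} constructed an additive family with data processing and duality. It is not symmetric, and its chain rules are stated in terms of conditional entropies. In the one-shot setting, dimension-free chain rules are known for smooth conditional entropies \cite{VDTR}, and one-shot analogues of $I(A;B|C)$ are studied in connection with state redistribution \cite{ABJNT}. Erker \cite{Erker} showed that one particular construction has the wrong asymptotics.

All of these works concern specific formulas. Here we ask whether \emph{any} quantity can combine robustness with the four rules.

\section{Summary of results}

We say that $A\perp B|C$ \emph{holds to within} $\delta$ in a state if its marginal on $ABC$ is within trace distance $\delta$ of a quantum Markov chain. Consider the following nine statements about systems $X,Z,G,E_0,\dots,E_6,Q$:
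\begin{equation}
\begin{aligned}
(\mathrm P_0)\quad& Z\perp E_1\cdots E_6G\,|\,E_0XQ,\\
(\mathrm P_i)\quad& Z\perp E_{i-1}\,|\,E_iXQ\qquad(i=1,\dots,6),\\
(\mathrm P_7)\quad& G\perp X\,|\,E_6Q,\\
(\mathrm P_8)\quad& X\perp ZE_6Q.
\end{aligned}
\label{eq:premises}
\end{equation}
The four rules derive $X\perp ZG$ from them. Our results, all for finite-dimensional systems, are as follows.

\begin{enumerate}
\item For every $\delta>0$ there is a state in which all nine statements hold to within $\delta$, while $X$ has any prescribed distribution and is a function of $(Z,G)$. Only $Q$ is quantum (Theorem~\ref{thm:main}).

\item If the premises of a fixed derivation hold to within $\delta$, then the Petz map recovers its conclusion with infidelity $O(\delta\,(\log\log d+\log(1/\delta))^{2k})$. Here $k$ counts the splitting steps, and $d$ bounds the dimension of the smaller end system produced by each of them (Theorem~\ref{thm:loglog}). For \eqref{eq:premises}, the least $\delta$ at which complete failure is possible is $(\log\log d)^{-\Theta(1)}$ (Corollary~\ref{cor:threshold}).

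\item Suppose that a measure of conditional dependence is small near Markov chains and propagates smallness through the four rules, with arbitrary dimension-free moduli. Then it vanishes whenever an end system is classical. If it is also invariant under local unitaries, then it vanishes identically (Theorem~\ref{thm:nogo}). In particular, $I_\alpha$ for $\alpha\in(0,1)$ and $\widetilde I_\alpha$ for $\alpha\in[1/2,1)$ do not propagate smallness through all four rules (Corollary~\ref{cor:renyi}).

\item Suppose that a smooth conditional mutual information is bounded near Markov chains and obeys symmetry and chain inequalities, all with dimension-free corrections. Then it is bounded on the set of all states with a classical end system, and so it cannot have $I(A;B|C)$ as its asymptotic rate (Theorem~\ref{thm:smooth}).

\item Any two of symmetry, splitting and contraction are satisfied by some robust measure that vanishes only on Markov chains (Proposition~\ref{prop:two}).
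\end{enumerate}

The source of the failure is that triangular truncation is unbounded in operator norm \cite{KP}. We use this to build a nearly unitary operator that turns one vector through a right angle while hardly changing a background state. Related effects are familiar from the similarity theory of nest algebras \cite{Davidson} and from embezzlement \cite{vDH}. We then hide that vector among many copies of the background, as in the convex split lemma \cite{ADJ}.

\section{Preliminaries}

All Hilbert spaces are finite dimensional, and logarithms are natural. We write $\Vert\cdot\Vert$ for the norm of a vector or the operator norm, $\Vert\cdot\Vert_p$ for Schatten norms, $\td(\rho,\sigma)\equiv\frac12\Vert\rho-\sigma\Vert_1$, and $F(\rho,\sigma)\equiv\Vert\sqrt\rho\sqrt\sigma\Vert_1^2$. The trace distance between unit vectors is that between the associated pure states. Complex powers of positive semidefinite operators are taken on their supports. The letter $c$ denotes a positive absolute constant that may change from line to line.

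\subsection{Derivations}

A \emph{derivation} is a finite tree of conditional independence statements in which each statement other than a leaf follows from its children by one of \eqref{eq:S}--\eqref{eq:C}. The leaves are the \emph{premises} and the root is the \emph{conclusion}. The three arguments of a statement are disjoint unordered sets of systems.

\begin{lemma}\label{lem:derivation}
There is a derivation of $X\perp ZG$ that uses each statement in \eqref{eq:premises} once as a premise. It has nine splitting steps, and each of them produces a statement having $Z$ or $X$ as an end system.
\end{lemma}

\begin{proof}
Let $R_i$ consist of $G$ and all $E_j$ with $j\neq i$. We derive $Z\perp R_i|E_iXQ$ for $i=0,\dots,6$ in turn. The case $i=0$ is $(\mathrm P_0)$. For $i\geq1$, let $R$ consist of $G$ and all $E_j$ with $j\neq i-1,i$. Weak union turns $Z\perp R_{i-1}|E_{i-1}XQ$ into $Z\perp R|E_{i-1}E_iXQ$, and contraction with $(\mathrm P_i)$ gives $Z\perp R_i|E_iXQ$.

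From the case $i=6$, decomposition and symmetry give $G\perp Z|XE_6Q$. Contraction with $(\mathrm P_7)$ gives $G\perp XZ|E_6Q$. Weak union and symmetry give $X\perp G|ZE_6Q$. Contraction with $(\mathrm P_8)$ gives $X\perp GZE_6Q$, and decomposition gives $X\perp ZG$.
\end{proof}

By \eqref{eq:chain} and strong subadditivity, the same steps show that $I(X;ZG)$ is at most the sum of the nine conditional mutual informations of \eqref{eq:premises}, in every quantum state.

\subsection{Planted states}

Let $\pi$ and $\sigma$ be states of one system, which we call a \emph{site}. We place $\pi$ at a uniformly random position $Z$ among copies of the \emph{background} $\sigma$:
\begin{equation}
\mathcal P_n(\pi,\sigma)\equiv\frac1n\sum_{z=1}^n\pr{z}_Z\otimes\sigma^{\otimes(z-1)}\otimes\pi\otimes\sigma^{\otimes(n-z)}.
\end{equation}
The next lemma passes from sufficiency of a partial trace on one site to a Markov condition.

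\begin{lemma}\label{lem:planted}
Let the site be a bipartite system $UV$. Let $\Pi$ be a projection on $V$ that commutes with $\sigma_{UV}$ and satisfies $\Pi\sigma_{UV}=\mu_U\otimes\Pi\sigma_V$ for some state $\mu$. Let $\nu_V$ be a state supported in the range of $\Pi$. Then $Z\perp U^n|V^n$ holds in $\mathcal P_n(\pi,\sigma)$ to within $\td(\pi,\mu\otimes\nu)$, for every $n$ and $\pi$.
\end{lemma}

\begin{proof}
Let $\sigma'$ be the normalization of $(I-\Pi)\sigma_{UV}$, or any state if this operator is zero. The channel
\begin{equation}
\xi_V\longmapsto\mu_U\otimes\Pi\xi\Pi+\Tr\{(I-\Pi)\xi\}\,\sigma'
\end{equation}
takes $\sigma_V$ to $\sigma_{UV}$ and $\nu$ to $\mu\otimes\nu$. Its $n$th tensor power therefore recovers $\mathcal P_n(\mu\otimes\nu,\sigma)$ from the marginal on $ZV^n$. By data processing, $I(Z;U^n|V^n)=0$ in that state. Its trace distance from $\mathcal P_n(\pi,\sigma)$ equals $\td(\pi,\mu\otimes\nu)$.
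\end{proof}

We also need a form of the convex split lemma of \cite{ADJ}.

\begin{lemma}\label{lem:split}
If $\sigma\geq\lambda\pi$ with $\lambda>0$, then $\td(\Tr_Z\mathcal P_n(\pi,\sigma),\sigma^{\otimes n})\leq\frac12(\lambda n)^{-1/2}$.
\end{lemma}

\begin{proof}
Let $Y=\sigma^{-1/4}(\pi-\sigma)\sigma^{-1/4}$. Then $\Tr\{Y\sigma^{1/2}\}=0$ and $\Vert Y\Vert_2^2\leq\Tr\{\pi\sigma^{-1/2}\pi\sigma^{-1/2}\}\leq1/\lambda$. Multiply the difference of the two states by $(\sigma^{\otimes n})^{-1/4}$ on both sides. The result is the average of $n$ operators, each with $Y$ at one site and $\sigma^{1/2}$ at the others. These are mutually orthogonal, so the average has $2$-norm at most $(\lambda n)^{-1/2}$. By H\"older's inequality, this bounds the trace norm of the difference.
\end{proof}

\subsection{Two operator lemmas}

Let $\mathcal H=\mathbb C^N$ have basis $|1\rangle,\dots,|N\rangle$, and define
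\begin{equation}
\varepsilon\equiv\frac{\pi}{2}\Big(\sum_{j=1}^N\frac1j\Big)^{-1},\qquad
u\equiv\frac1{\sqrt N}\sum_{j=1}^N|j\rangle,\qquad
\beta\equiv\sum_{j=1}^N4^j\pr{j}.
\label{eq:eps}
\end{equation}
On $\mathcal H\otimes\mathbb C^2$, put $\Gamma_i\equiv\beta\otimes\pr{i}$ for $i=0,1$, and $\Gamma\equiv\Gamma_0+\Gamma_1$.

\begin{lemma}\label{lem:rotation}
If $\varepsilon\leq1/100$, then there is an operator $T$ on $\mathcal H\otimes\mathbb C^2$ such that
\begin{gather}
e^{-\pi\varepsilon}I\leq T^\dagger T\leq e^{\pi\varepsilon}I,\label{eq:T1}\\
\Vert T(u\otimes|0\rangle)-u\otimes|1\rangle\Vert\leq2\varepsilon,\label{eq:T2}\\
\Vert\Gamma^{-1/2}T\,\Gamma^{1/2}-I\Vert\leq e^{\varepsilon}-1.\label{eq:T3}
\end{gather}
\end{lemma}

\begin{proof}
Take
\begin{equation}
w\equiv\varepsilon\sum_{j>k}\frac{|j\rangle\langle k|}{j-k},\qquad
\Lambda\equiv|1\rangle\langle0|-|0\rangle\langle1|,\qquad
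T\equiv e^{w\otimes\Lambda}.
\end{equation}
Hilbert's inequality states that the matrix with entries $1/(j-k)$ off the diagonal and zero on it has norm at most $\pi$. Hence $w\otimes\Lambda+(w\otimes\Lambda)^\dagger=(w-w^\dagger)\otimes\Lambda$ has norm at most $\pi\varepsilon$. For a nonzero vector $\xi$, the logarithmic derivative of $\Vert e^{s\,w\otimes\Lambda}\xi\Vert^2$ therefore lies in $[-\pi\varepsilon,\pi\varepsilon]$. This proves \eqref{eq:T1}, and also $\Vert e^{s\,w\otimes\Lambda}\Vert\leq e^{\pi\varepsilon/2}$ for $s\in[0,1]$.

The $j$th entry of $\frac\pi2u-wu$ is $\varepsilon N^{-1/2}\sum_{m=j}^N1/m$. Thus
\begin{equation}
\left\Vert wu-\tfrac\pi2u\right\Vert^2
=\frac{\varepsilon^2}N\sum_{m,m'=1}^N\frac{\min(m,m')}{mm'}
=\frac{\varepsilon^2}N\sum_{m=1}^N\frac{2m-1}m\leq2\varepsilon^2.
\end{equation}
The operator $e^{s\pi\Lambda/2}$ is unitary and $e^{\pi\Lambda/2}|0\rangle=|1\rangle$. Duhamel's formula gives
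\begin{equation}
T(u\otimes|0\rangle)-u\otimes|1\rangle
=\int_0^1e^{(1-s)\,w\otimes\Lambda}\Big[\big(wu-\tfrac\pi2u\big)\otimes\Lambda e^{s\pi\Lambda/2}|0\rangle\Big]ds.
\end{equation}
The norm of this vector is at most $\sqrt2\,e^{\pi\varepsilon/2}\varepsilon\leq2\varepsilon$, which is \eqref{eq:T2}.

Finally, the $m$th subdiagonal of $\beta^{-1/2}w\beta^{1/2}$ has constant entries $\varepsilon2^{-m}/m$. The norm of this matrix is therefore at most $\varepsilon$, and exponentiating gives \eqref{eq:T3}.
\end{proof}

The second lemma replaces approximate orthogonality by exact orthogonality, at the price of one additional positive operator.

\begin{lemma}\label{lem:tilt}
Let $\theta\in(0,1)$. Let $L_{\mathsf a}$ and $L_{\mathsf b}$ be subspaces with $\dim(L_{\mathsf a}+L_{\mathsf b})^\perp\geq\dim L_{\mathsf a}$ and
\begin{equation}
|\langle\xi,\zeta\rangle|\leq\theta\Vert\xi\Vert\Vert\zeta\Vert\qquad(\xi\in L_{\mathsf a},\ \zeta\in L_{\mathsf b}).
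\end{equation}
Let $M\geq0$ be supported in $L_{\mathsf a}$. Then there are an operator $M'\geq0$ supported in $L_{\mathsf a}^\perp$, with $\Tr M'=\Tr M$, and a subspace $L'\subseteq L_{\mathsf b}^\perp$ invariant under $M+M'$, such that every unit vector of $L_{\mathsf a}$ is at trace distance $\theta$ from a unit vector of $L'$.
\end{lemma}

\begin{proof}
Let $P$ project onto $L_{\mathsf a}$, and let $\theta'=\sqrt{1-\theta^2}$. For $\zeta\in L_{\mathsf b}$ we have $\Vert P\zeta\Vert\leq\theta\Vert\zeta\Vert$ and $\Vert(I-P)\zeta\Vert\geq\theta'\Vert\zeta\Vert$. So the formula
\begin{equation}
R(I-P)\zeta\equiv-(\theta'/\theta)P\zeta
\end{equation}
defines a contraction $R:(I-P)L_{\mathsf b}\to L_{\mathsf a}$. Choose an isometry $V_1:L_{\mathsf a}\to(L_{\mathsf a}+L_{\mathsf b})^\perp$. The two terms of $V\equiv R^\dagger+V_1(I-RR^\dagger)^{1/2}$ have orthogonal ranges, so $V$ is an isometry from $L_{\mathsf a}$ into $L_{\mathsf a}^\perp$. Put
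\begin{equation}
M'\equiv VMV^\dagger,\qquad L'\equiv\{\theta'\xi+\theta V\xi:\xi\in L_{\mathsf a}\}.
\end{equation}
For $\zeta\in L_{\mathsf b}$,
\begin{equation}
\langle\theta'\xi+\theta V\xi,\zeta\rangle=\theta'\langle\xi,P\zeta\rangle+\theta\langle\xi,R(I-P)\zeta\rangle=0.
\end{equation}
Also $(M+M')(\theta'\xi+\theta V\xi)=\theta'M\xi+\theta VM\xi\in L'$. If $\Vert\xi\Vert=1$, then $\theta'\xi+\theta V\xi$ is a unit vector whose overlap with $\xi$ is $\theta'$.
\end{proof}

\section{Approximate quantum Markov chains and the failure of the rules}

Each site will carry one of seven labels $\mathsf a,\mathsf a',\mathsf b,\mathsf b',\mathsf c,\mathsf d,\mathsf e$. The register $E_i$ will record which sites have a label in $S_i$, where
\begin{equation}
\begin{gathered}
S_0=\{\mathsf a\},\qquad S_1=\{\mathsf a,\mathsf c\},\qquad S_2=\{\mathsf a,\mathsf b,\mathsf c\},\qquad S_3=\{\mathsf a,\mathsf b\},\\
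S_4=\{\mathsf a,\mathsf a',\mathsf b,\mathsf b',\mathsf d\},\qquad
S_5=\{\mathsf a,\mathsf a',\mathsf b,\mathsf b'\},\qquad
S_6=\{\mathsf a,\mathsf a',\mathsf b,\mathsf b',\mathsf e\}.
\end{gathered}
\end{equation}
These sets all contain $\mathsf a$, and $S_0\subset S_1\subset S_2\supset S_3\subset S_4\supset S_5\subset S_6$. Given operators $M_\ell$ indexed by the labels, we write $M(S)\equiv\sum_{\ell\in S}M_\ell$.

\begin{proposition}\label{prop:seven}
Let $q\geq40$ be an integer and let $\kappa=1/(q-2)$. For some $N\leq e^{5q}$ there are a space $\mathcal K$ of dimension $3N$, a unit vector $v\in\mathcal K$, and operators $M_\ell\geq0$ on $\mathcal K$ with $\sum_\ell\Tr M_\ell=1$, such that:
\begin{enumerate}
\item For $i=1,2,6$, some subspace $L_i$ is invariant under $M(S_{i-1})$, is annihilated by $M(S_i\setminus S_{i-1})$, and contains a unit vector $v_i$ within trace distance $2\kappa$ of $v$.
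\item $M(S_4)=(1+5\kappa)M(S_3)$.
\item $M(S_6)=q\,(M_{\mathsf a}+M_{\mathsf a'})\geq q^{-1}4^{-N}\pr{v}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $N$ be the least integer for which $\varepsilon\leq\kappa/3$ in \eqref{eq:eps}. Then $\varepsilon<1/100$. Since $\sum_{j\leq N}1/j\geq\log(N+1)$ and $3\pi/2<5$, we have $N\leq e^{5q}$. Let $\mathcal K=(\mathcal H\otimes\mathbb C^2)\oplus\mathcal H$, extend operators on the first summand by zero, and put $v=u\otimes|1\rangle$. We define unnormalized operators first.

With $T$ from Lemma~\ref{lem:rotation}, let
\begin{equation}
M_{\mathsf a}\equiv T\Gamma_0T^\dagger,\qquad M_{\mathsf b}\equiv T\Gamma_1T^\dagger.
\end{equation}
Their supports are $L_{\mathsf a}=T(\mathcal H\otimes|0\rangle)$ and $L_{\mathsf b}=T(\mathcal H\otimes|1\rangle)$. For $\xi\in\mathcal H\otimes|0\rangle$ and $\zeta\in\mathcal H\otimes|1\rangle$, inequality \eqref{eq:T1} gives
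\begin{equation}
|\langle T\xi,T\zeta\rangle|=|\langle\xi,(T^\dagger T-I)\zeta\rangle|
\leq(e^{\pi\varepsilon}-1)e^{\pi\varepsilon}\Vert T\xi\Vert\Vert T\zeta\Vert
\leq4\varepsilon\Vert T\xi\Vert\Vert T\zeta\Vert.
\end{equation}
Apply Lemma~\ref{lem:tilt} with $\theta=4\varepsilon$ and $M=M_{\mathsf a}$, and set $M_{\mathsf c}\equiv M'$. By \eqref{eq:T2}, the space $L_1\equiv L_{\mathsf a}$ contains a unit vector within trace distance $2\varepsilon$ of $v$. Hence $L_2\equiv L'$ contains one within trace distance $6\varepsilon\leq2\kappa$. This proves the first property for $i=1,2$.

By \eqref{eq:T3} and $e^{2\varepsilon}-1\leq3\varepsilon\leq\kappa$,
\begin{equation}
-\kappa\Gamma\leq M_{\mathsf a}-\Gamma_0\leq\kappa\Gamma,\qquad
-\kappa\Gamma\leq M_{\mathsf b}-\Gamma_1\leq\kappa\Gamma.
\label{eq:close}
\end{equation}
Define the remaining operators by
\begin{equation}
\begin{aligned}
M_{\mathsf a'}&\equiv\Gamma_0+\kappa\Gamma-M_{\mathsf a},&\qquad
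M_{\mathsf d}&\equiv5\kappa(M_{\mathsf a}+M_{\mathsf b})-M_{\mathsf a'}-M_{\mathsf b'},\\
M_{\mathsf b'}&\equiv\Gamma_1+\kappa\Gamma-M_{\mathsf b},&
M_{\mathsf e}&\equiv q\Gamma_0.
\end{aligned}
\end{equation}
By \eqref{eq:close}, both $M_{\mathsf a'}$ and $M_{\mathsf b'}$ lie between $0$ and $2\kappa\Gamma$, and $M_{\mathsf d}\geq[5\kappa(1-2\kappa)-4\kappa]\Gamma\geq0$. The second property is the definition of $M_{\mathsf d}$. Since $M(S_5)=(1+2\kappa)\Gamma$, the first property holds for $i=6$ with $L_6=\mathcal H\otimes|1\rangle$ and $v_6=v$. Since $1+2\kappa=q\kappa$,
\begin{equation}
M(S_6)=q\kappa\Gamma+q\Gamma_0=q\,(M_{\mathsf a}+M_{\mathsf a'}),\qquad M(S_6)\geq\Gamma\geq4\pr{v}.
\end{equation}
The traces of $M(S_6)$, $M_{\mathsf c}$ and $M_{\mathsf d}$ are at most $q+2+4\kappa$, $1+2\kappa$ and $10\kappa(1+2\kappa)$ times $\Tr\beta$, respectively. The total trace is thus at most $(q+4)\Tr\beta\leq4q\,4^N$. Dividing every operator by the total trace completes the proof.
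\end{proof}

\begin{theorem}\label{thm:main}
Let $p_X$ be a distribution on a finite set and let $\delta\in(0,1)$. There is a state, classical on every system except $Q$, such that:
\begin{enumerate}
\item Each of the nine statements in \eqref{eq:premises} holds to within $\delta$.
\item $X$ has distribution $p_X$ and is a function of $(Z,G)$.
\end{enumerate}
If $X$ is a bit, then the number $n$ of values of $Z$ can be chosen with $\log\log n\leq c/\delta$.
\end{theorem}

\begin{proof}
Let $q$ be the largest of $40$, $\lceil5/\delta\rceil+2$, and the number of values of $X$. Then $5\kappa\leq\delta$. We regard $X$ as taking values in $\mathbb Z_q$. Take the objects of Proposition~\ref{prop:seven} and set $n=q^44^N$, so that $\log\log n\leq5q+1$.

\emph{The state.} A site consists of a classical label and a copy of $\mathcal K$. Prepare $X\sim p_X$ and, independently, the state
\begin{equation}
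\mathcal P_n\Big(\pr{\mathsf a}\otimes\pr{v},\ \sum_\ell\pr{\ell}\otimes M_\ell\Big).
\end{equation}
At each site, independently of the others, generate a symbol $t\in\mathbb Z_q$ from the label $\ell$ as follows:
\begin{equation}
t\ \text{ is }\
\begin{cases}
0&\text{if }\ell\in\{\mathsf a,\mathsf a'\},\\
\text{uniform on }\mathbb Z_q\setminus\{0\}&\text{if }\ell\in S_6\setminus\{\mathsf a,\mathsf a'\},\\
\text{uniform on }\mathbb Z_q&\text{if }\ell\notin S_6.
\end{cases}
\end{equation}
Let $g=t+X$, and let $e_i$ be the indicator of $\ell\in S_i$. The registers $G$ and $E_i$ hold the $n$ values of $g$ and of $e_i$, and $Q$ holds the $n$ copies of $\mathcal K$. The labels and the symbols $t$ are discarded.

The planted site has $t=0$, so $X$ is the $Z$th entry of $G$. This proves the second assertion. We now check the premises.

\emph{Premise} $(\mathrm P_0)$. Condition on $X=x$. Apply Lemma~\ref{lem:planted} with $U=(e_1,\dots,e_6,g)$, $V=(e_0,\mathcal K)$ and $\Pi=\pr{1}\otimes I$. If $e_0=1$, then the label is $\mathsf a$, so $U=(1,\dots,1,x)$ both in the background and at the planted site. With $\nu=\pr{1}\otimes\pr{v}$, the statement holds exactly for each $x$. Hence $(\mathrm P_0)$ holds exactly.

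\emph{Premises} $(\mathrm P_1)$--$(\mathrm P_6)$. The variable $X$ is independent of all other systems in these statements, so we may omit it. Apply Lemma~\ref{lem:planted} with $U=e_{i-1}$ and $V=(e_i,\mathcal K)$. The planted site has $e_{i-1}=e_i=1$ and quantum state $v$. There are three cases.
\begin{itemize}
\item Let $i=1,2,6$. The part of the background with $e_i=1$ is
\begin{equation}
\pr{1}_U\otimes M(S_{i-1})+\pr{0}_U\otimes M(S_i\setminus S_{i-1}).
\label{eq:block}
\end{equation}
Let $\Pi$ project onto $|1\rangle\otimes L_i$. By the first property in Proposition~\ref{prop:seven}, $\Pi$ commutes with the background and the lemma applies with $\mu=\pr{1}$. The choice $\nu=\pr{1}\otimes\pr{v_i}$ gives an error of at most $2\kappa$.

\item Let $i=4$. By the second property, \eqref{eq:block} equals $\mu\otimes M(S_4)$, where $\mu$ gives probability $1/(1+5\kappa)$ to $U=1$. Take $\Pi=\pr{1}\otimes I$ and $\nu=\pr{1}\otimes\pr{v}$. The error is at most $5\kappa$.

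\item Let $i=3,5$. Now $S_i\subset S_{i-1}$, so $e_i=1$ forces $U=1$. With the same $\Pi$ and $\nu$ as for $i=4$, and with $\mu=\pr{1}$, the error is zero.
\end{itemize}

\emph{Premise} $(\mathrm P_7)$. By the third property, each value of $t$ carries the operator $M(S_6)/q$ in the part of the background with $e_6=1$. In the other part, $t$ is uniform by definition. So, given $X=x$, the background on $(g,e_6,\mathcal K)$ is
\begin{equation}
\omega=\frac Iq\otimes\big[\pr{1}\otimes M(S_6)+\pr{0}\otimes(M_{\mathsf c}+M_{\mathsf d})\big],
\end{equation}
which does not depend on $x$. The planted state is $\pi_x=\pr{x}\otimes\pr{1}\otimes\pr{v}$, and $\omega\geq q^{-2}4^{-N}\pi_x$. By Lemma~\ref{lem:split}, the state of $XGE_6Q$ is within trace distance $1/(2q)\leq\delta$ of $\rho_X\otimes\omega^{\otimes n}$. The latter satisfies $(\mathrm P_7)$.

\emph{Premise} $(\mathrm P_8)$ holds exactly, because $X$ was used only in forming $G$.
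\end{proof}

Two further premises, both exact, allow any statement with a classical end system to be derived.

\begin{corollary}\label{cor:every}
There is a single derivation with conclusion $A\perp B|C$ that has the following property. For every $\delta>0$, every state $\rho_{ABC}$ with $A$ classical has an extension in which all premises hold to within $\delta$.
\end{corollary}

\begin{proof}
Let $X$ be a copy of $A$, and generate the other systems from $X$ as in Theorem~\ref{thm:main}. The statements $X\perp A|ZG$ and $A\perp BC|X$ hold exactly, since $A$ is a function of the conditioning system in each. Add them to the premises of Lemma~\ref{lem:derivation}. Contraction of $X\perp ZG$ with the first gives $X\perp ZGA$, and hence $A\perp X$. Contraction with the second gives $A\perp XBC$. Decomposition and weak union give $A\perp B|C$.
\end{proof}

\section{Petz recovery and a doubly logarithmic bound}

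Continuity of the conditional mutual information \cite{AF,Winter} protects a derivation only when $\delta$ is small compared with $1/\log d$. In this section we show that an inverse power of $\log\log d$ is enough.

Following the interpolation approach to recoverability \cite{W15,DupW}, consider
\begin{equation}
f_{A;B|C}(z)\equiv\Tr\{\rho_{ABC}^{1-z}\,\rho_{BC}^z\,\rho_C^{-z}\,\rho_{AC}^z\}.
\end{equation}
This function is entire and bounded on vertical strips. Taking the adjoint inside the trace gives
\begin{equation}
f_{B;A|C}(z)=\overline{f_{A;B|C}(\bar z)}.
\label{eq:fsym}
\end{equation}
We write $z=x+it$ and $\mathbb S=\{z:0\leq x\leq1/2\}$, and we drop the subscript of $f$ when no confusion can arise.

Let $\psi_{ABCD}$ purify $\rho_{ABC}$. For complementary sets of systems $R$ and $R'$ we have $\rho_R^z\psi=\rho_{R'}^z\psi$. Therefore
\begin{equation}
f(z)=\langle\psi,W(z)\psi\rangle,\qquad W(z)\equiv\rho_D^{-z}\rho_{BC}^z\,\rho_C^{-z}\rho_{BD}^z.
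\label{eq:Wdef}
\end{equation}
We use two factorizations of this expression. For $R=C$ and $R=BC$, put $\xi_R(z)\equiv\rho_R^{-z}\rho_{AR}^z\psi$. Then
\begin{equation}
f(z)=\langle\xi_{BC}(-\bar z),\xi_C(z)\rangle,\qquad
\Vert\xi_R(z)\Vert^2=\Tr\{\rho_{AR}^{1+2x}\rho_R^{-2x}\}.
\label{eq:left}
\end{equation}
For $R=C$ and $R=D$, define a map from $R$ to $BR\hat B$ by $V_R(z)\equiv\sum_j\rho_{BR}^z\rho_R^{-z}|j\rangle_B|j\rangle_{\hat B}$. As in the work of Lin, Kim and Hsieh \cite{LKH}, we have $W(z)=V_D(\bar z)^\dagger V_C(z)$, where $V_C$ creates a new copy of $B$ and $V_D^\dagger$ absorbs the old copy together with $\hat B$. Thus
\begin{equation}
f(z)=\langle V_D(\bar z)\psi,V_C(z)\psi\rangle,\qquad
\Vert V_R(z)\psi\Vert^2=\Tr\{\rho_{BR}^{2x}\,\rho_R^{1-2x}\}.
\label{eq:right}
\end{equation}
On the line $x=1/2$, the operator $V_R(z)^\dagger V_R(z)$ is the support projection of $\rho_R$.

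\begin{lemma}\label{lem:strip}
On $\mathbb S$ we have $\Vert W(z)\Vert\leq1$ and $|f'(z)|\leq2e\log(ed)$, where $d=\min(\dim A,\dim B)$.
\end{lemma}

\begin{proof}
The operator $W(z)$ is a product of contractions on $x=0$, by \eqref{eq:Wdef}, and on $x=1/2$, by its factorization. The three-lines theorem gives the first claim.

Any bipartite state satisfies $\rho_{AR}\leq(\dim A)\,I_A\otimes\rho_R$. So both $\Tr\{\rho_{AR}^2\rho_R^{-1}\}$ and $\Tr\{\rho_{AR}^0\rho_R\}$ are at most $\dim A$. Hence $|f|\leq\dim A$ on $x=-1/2$ by \eqref{eq:left}, and $|f|\leq\dim B$ on $x=1$ by \eqref{eq:right}. By \eqref{eq:fsym}, both bounds hold with $d$. The three-lines theorem now gives $|f|\leq d^{2r}$ within distance $r\leq1/2$ of $\mathbb S$. Cauchy's estimate with $r=1/(2\log(ed))$ gives the second claim.
\end{proof}

\begin{definition}
Let $h\equiv1-\re f_{A;B|C}$, which is non-negative on $\mathbb S$ by Lemma~\ref{lem:strip}. We set
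\begin{equation}
K(A;B|C)_\rho\equiv\sup_{x+it\in\mathbb S}\sqrt{\frac{h(x+it)}{\cosh t}}.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:Krobust}
Write $K=K(A;B|C)_\rho$. If $A\perp B|C$ holds to within $\delta$, then $K^2\leq c\,\delta$. For every state,
\begin{equation}
\sqrt{F\big(\rho_{ABC},\mathcal R^P_{C\to AC}(\rho_{BC})\big)}\geq1-K^2.
\label{eq:petz}
\end{equation}
If $K<1$, then for $\alpha\in(0,1)$ and $\alpha\in[1/2,1)$, respectively,
\begin{equation}
I_\alpha(A;B|C)_\rho\leq-\frac{2}{1-\alpha}\log(1-K^2),\qquad
\widetilde I_\alpha(A;B|C)_\rho\leq-\frac{2\alpha}{1-\alpha}\log(1-K^2).
\label{eq:renyiK}
\end{equation}
\end{proposition}

\begin{proof}
Let $\tau_{ABC}$ be a Markov chain with $\td(\rho,\tau)\leq\delta$. By \cite{HJPW}, there is a decomposition $\mathcal H_C=\bigoplus_j\mathcal H_{L_j}\otimes\mathcal H_{R_j}$ in which $\tau=\bigoplus_jp_j\,\tau_{AL_j}\otimes\tau_{R_jB}$. Block by block we find $\tau_{BC}^z\tau_C^{-z}\tau_{AC}^z=\tau_{ABC}^z$, so the function $f$ of $\tau$ is identically one. By the Powers--St\o rmer inequality \cite{PS}, the canonical purifications $\psi$ of $\rho$ and $\phi$ of $\tau$ satisfy $\eta\equiv\Vert\psi-\phi\Vert\leq\sqrt{2\delta}$.

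We first record a continuity estimate. For Hermitian $H,H'$ and an $L$-Lipschitz function $\varphi:\mathbb R\to\mathbb C$, one has $\Vert\varphi(H)-\varphi(H')\Vert_2\leq L\Vert H-H'\Vert_2$. This well-known fact follows by comparing matrix elements between the two eigenbases. View $\psi$ as a matrix $\Psi$ across the cut between a set $R$ and its complement, take $H=\left(\begin{smallmatrix}0&\Psi\\ \Psi^\dagger&0\end{smallmatrix}\right)$, and form $H'$ from $\phi$ in the same way. The functions $|y|^{1+2it}$ and $y|y|^{2it}$ have Lipschitz constant $|1+2it|$. Reading off one block in each case gives
\begin{equation}
\Vert\rho_R^{1/2+it}-\tau_R^{1/2+it}\Vert_2\leq\lambda_t\eta,\qquad
\Vert\rho_R^{it}\psi-\tau_R^{it}\phi\Vert\leq\lambda_t\eta,\qquad
\lambda_t\equiv\sqrt{2+8t^2}.
\label{eq:lip}
\end{equation}
This holds for any two unit vectors at distance $\eta$ and their marginals.

On $x=0$ we use \eqref{eq:left}. The vector $\rho_{AR}^{it}\psi$ still has marginal $\rho_R$, and likewise for $\tau$. Two applications of \eqref{eq:lip} therefore show that the vectors $\xi_R(it)$ of $\rho$ and $\tau$ differ by at most $\lambda_t^2\eta$. These are unit vectors, and $\xi_C(it)=\xi_{BC}(it)$ for $\tau$ because their inner product is one. Thus
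\begin{equation}
h(it)=\tfrac12\Vert\xi_C(it)-\xi_{BC}(it)\Vert^2\leq2\lambda_t^4\eta^2.
\end{equation}

On $x=1/2$ we use \eqref{eq:right}. Let $V$ and $V'$ be the maps $V_R(z)$ of $\rho$ and $\tau$. Then
\begin{equation}
\Vert(V-V')\psi\Vert=\Vert(V-V')\rho_R^z\Vert_2
\leq\Vert\rho_{BR}^z-\tau_{BR}^z\Vert_2+\Vert V'(\tau_R^z-\rho_R^z)\Vert_2\leq2\lambda_t\eta,
\end{equation}
so $\Vert V\psi-V'\phi\Vert\leq3\lambda_t\eta$. As before, this gives $h(1/2+it)\leq18\lambda_t^2\eta^2$.

Hence, for a suitable $c$, the harmonic function $h-c\,\delta\cos x\cosh t$ is non-positive on the boundary of $\mathbb S$. It is bounded above, so it is non-positive throughout $\mathbb S$. This proves $K^2\leq c\,\delta$.

For real $x\in[0,1/2]$ we have $|f(x)|\geq1-K^2$. By the Cauchy--Schwarz inequality against $\rho_{ABC}^{1/2}$, the norm in \eqref{eq:Ia} is at least $|f(\frac{1-\alpha}2)|$. By H\"older's inequality against $\rho_{ABC}^{1/2-x}$, the norm in \eqref{eq:Ita} is at least $|f(x)|$ for $x=\frac{1-\alpha}{2\alpha}$. This proves \eqref{eq:renyiK}. At $\alpha=1/2$, the norm in \eqref{eq:Ita} is the left side of \eqref{eq:petz}.
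\end{proof}

\begin{proposition}\label{prop:Krules}
For every state, $K(A;B|C)=K(B;A|C)$ and
\begin{equation}
K(A;BB'|C)\leq K(A;B|C)+K(A;B'|BC).
\label{eq:Ksub}
\end{equation}
Let $K'$ be either term on the right, and suppose that one of its two end systems has dimension at most $d$. Then for every $s\in(0,1/4]$,
\begin{equation}
K'\leq c\left(K(A;BB'|C)\log\frac1s+\sqrt{s\log(ed)}\right).
\label{eq:Ksplit}
\end{equation}
\end{proposition}

\begin{proof}
Symmetry follows from \eqref{eq:fsym}. We attach the subscripts $0,1,2$ to the statements $A\perp BB'|C$, $A\perp B|C$ and $A\perp B'|BC$. With one purification $\psi_{ABB'CD}$ for all three,
\begin{equation}
W_1=\rho_{B'D}^{-z}\rho_{BC}^z\,\rho_C^{-z}\rho_{BB'D}^z,\qquad
W_2=\rho_D^{-z}\rho_{BB'C}^z\,\rho_{BC}^{-z}\rho_{B'D}^z.
\end{equation}
In the product $W_2W_1$, the middle factors give the support projections of $\rho_{BC}$ and $\rho_{B'D}$. These are absorbed by $\rho_{BB'C}^z$ and $\rho_{BB'D}^z$, so $W_0=W_2W_1$. It follows that
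\begin{equation}
I-W_0=(I-W_1)+(I-W_2)-(I-W_2)(I-W_1).
\end{equation}
On $\mathbb S$ we have $\Vert(I-W_1)\psi\Vert^2\leq2h_1$ and $\Vert(I-W_2^\dagger)\psi\Vert^2\leq2h_2$, because $W_1$ and $W_2$ are contractions. Hence $h_0\leq(\sqrt{h_1}+\sqrt{h_2})^2$, which proves \eqref{eq:Ksub}.

For \eqref{eq:Ksplit}, let $\Phi(z)=W_1(z)\psi$ if $K'=K_1$, and let $\Phi(z)=W_2(\bar z)^\dagger\psi$ if $K'=K_2$. In both cases $\Phi$ is analytic and $\Vert\Phi\Vert\leq1$ on $\mathbb S$. Since $W_0=W_2W_1$, the norm of $\Phi(z)$ is at least $|f_0(z)|$ in the first case and at least $|f_0(\bar z)|$ in the second. Thus
\begin{equation}
1-\Vert\Phi(z)\Vert^2\leq2K_0^2\cosh t.
\label{eq:defect}
\end{equation}
Parseval's identity on the disc of radius $r=\min(x,\frac12-x)$ about $z$ gives $\Vert\Phi(z)\Vert^2+r^2\Vert\Phi'(z)\Vert^2\leq1$. Therefore $\Vert\Phi'(z)\Vert\leq K_0\sqrt{2\cosh t}/r$. Integrating along the polygonal path through $s$, $\frac14$, $\frac14+it$ and $z$, we obtain
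\begin{equation}
\Vert\Phi(z)-\Phi(s)\Vert\leq c\,K_0\sqrt{\cosh t}\,\log\frac1s\qquad(s\leq x\leq\tfrac12-s).
\label{eq:path}
\end{equation}

The function $\tilde h(z)\equiv1-\re\langle\psi,\Phi(z)\rangle$ equals $h_1(z)$ or $h_2(\bar z)$. It vanishes at $0$, and by Lemma~\ref{lem:strip} it is Lipschitz on $\mathbb S$ with constant $2e\log(ed)$. In particular, $\Vert\Phi(s)-\psi\Vert^2\leq2\tilde h(s)\leq4es\log(ed)$. Insert this bound, \eqref{eq:defect} and \eqref{eq:path} into the identity $2\tilde h=\Vert\Phi-\psi\Vert^2+1-\Vert\Phi\Vert^2$. For $s\leq x\leq\frac12-s$, the result is
\begin{equation}
\tilde h(z)\leq c\left(K_0^2\log^2\frac1s+s\log(ed)\right)\cosh t.
\end{equation}
Every other point of $\mathbb S$ is within horizontal distance $s$ of this region, so the Lipschitz bound extends the inequality to all of $\mathbb S$.
\end{proof}

\begin{theorem}\label{thm:loglog}
For each derivation $\mathcal D$ with $k$ splitting steps there is a constant $c_{\mathcal D}$ with the following property. Suppose that the premises hold to within $\delta\in(0,1]$ in a state $\rho$, and that every statement produced by a splitting step has an end system of dimension at most $d$. Then the conclusion $A\perp B|C$ satisfies
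\begin{equation}
1-\sqrt{F\big(\rho_{ABC},\mathcal R^P_{C\to AC}(\rho_{BC})\big)}
\leq K(A;B|C)_\rho^2
\leq c_{\mathcal D}\,\delta\left[\log\frac{4\log(ed)}\delta\right]^{2k}.
\label{eq:loglog}
\end{equation}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:Krobust}, every premise has $K\leq c\sqrt\delta$. Take $s=\delta/(4\log(ed))$ in Proposition~\ref{prop:Krules}. Then symmetry preserves $K$, contraction at most adds two values, and splitting replaces $K$ by at most $c(K\log(1/s)+\sqrt\delta)$. Since $\log(1/s)>1$, induction along the derivation gives the second inequality. The first is \eqref{eq:petz}.
\end{proof}

\begin{corollary}\label{cor:threshold}
Consider states in which $X,Z,G$ are classical, $Z$ has at most $d$ values, and $X$ is a uniform bit determined by $(Z,G)$. Let $\delta^*(d)$ be the infimum of all $\delta$ for which such a state satisfies the nine statements \eqref{eq:premises} to within $\delta$. There are constants $c_1,c_2>0$ such that, for all large $d$,
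\begin{equation}
\frac{c_1}{(\log\log d)^{18}}\leq\delta^*(d)\leq\frac{c_2}{\log\log d}.
\end{equation}
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, apply Theorem~\ref{thm:loglog} to the derivation of Lemma~\ref{lem:derivation}, which has $k=9$. The Petz recovered state is $\rho_X\otimes\rho_{ZG}$, so the left side of \eqref{eq:loglog} is $1-2^{-1/2}$. Hence one of $\delta\log^{18}(4\log(ed))$ and $\delta\log^{18}(1/\delta)$ is bounded below by a positive constant. In the second case, $\delta$ itself is bounded below.
\end{proof}

\section{Consequences for R\'enyi and smooth information measures}

\subsection{Measures of conditional dependence}

By a \emph{measure} we mean any assignment of a number $J(A;B|C)_\rho\in[0,\infty]$ to each tripartite state $\rho_{ABC}$. In a larger state it is evaluated on the marginal, and it does not depend on the order in which the subsystems of one argument are listed.

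\begin{definition}
A measure $J$ is \emph{robust} if for every $\eta>0$ there is a $\delta>0$ such that $J(A;B|C)\leq\eta$ whenever $A\perp B|C$ holds to within $\delta$. It \emph{respects} one of the rules \eqref{eq:S}--\eqref{eq:C} if for every $\eta>0$ there is an $\eta'>0$ such that $J\leq\eta$ on the conclusion whenever $J\leq\eta'$ on each hypothesis. The numbers $\delta$ and $\eta'$ may not depend on the state or on the dimensions.
\end{definition}

These requirements are qualitative. They do not involve additivity, a dimension bound, a classical limit, or any comparison with $I(A;B|C)$.

\begin{theorem}\label{thm:nogo}
Let $J$ be a robust measure that respects all four rules. Then $J(A;B|C)_\rho=0$ whenever $A$ or $B$ is classical. If $J$ is also invariant under unitaries on its first argument, then it is zero on every state.
\end{theorem}

\begin{proof}
Take the derivation of Corollary~\ref{cor:every}. By induction from the leaves, for each of its statements and each $\eta>0$ there is a $\delta>0$ such that $J\leq\eta$ on that statement whenever all premises hold to within $\delta$. If $A$ is classical, the corollary supplies a suitable extension for every $\delta$. So $J(A;B|C)_\rho\leq\eta$ for all $\eta>0$. A respected rule carries the value zero from its hypotheses to its conclusion, so symmetry covers the case of classical $B$.

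For general $\rho$, let $Y$ be a uniformly random label of a Heisenberg--Weyl unitary, apply that unitary to $A$, and call the resulting state $\omega_{YABC}$. Its marginal $\omega_{ABC}$ is a product across $A$ and $BC$, so $J(B;A|C)_\omega=0$ by robustness. Also $J(B;Y|AC)_\omega=0$, since $Y$ is classical. Contraction and symmetry give $J(YA;B|C)_\omega=0$. A controlled unitary on $YA$ takes $\omega$ to $\omega_Y\otimes\rho_{ABC}$. Symmetry and decomposition then give $J(A;B|C)_\rho=0$.
\end{proof}

\begin{corollary}\label{cor:renyi}
The measures $I_\alpha$ for $\alpha\in(0,1)$ and $\widetilde I_\alpha$ for $\alpha\in[1/2,1)$ are robust. None of them respects all four rules.
\end{corollary}

\begin{proof}
They are non-negative \cite{BSW,DW}, and they are robust by Proposition~\ref{prop:Krobust}. Each equals $\log2$ when $A=B$ is a uniform bit and $C$ is trivial. The claim follows from Theorem~\ref{thm:nogo}.
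\end{proof}

Robustness cannot be dropped from Theorem~\ref{thm:nogo}, since $I(A;B|C)$ respects all four rules. Nor can symmetry, splitting or contraction be dropped.

\begin{proposition}\label{prop:two}
Any two of symmetry, splitting and contraction are respected by a robust measure that vanishes exactly on quantum Markov chains.
\end{proposition}

\begin{proof}
For symmetry and splitting, take the trace distance to the set of Markov chains, which is closed. A Markov chain for the hypothesis of one of these rules yields one for the conclusion, and partial traces do not increase the distance.

For splitting and contraction, take $\min_{\mathcal R}\td(\rho_{ABC},\mathcal R_{C\to BC}(\rho_{AC}))$, where $\mathcal R$ ranges over channels. This is at most twice the preceding measure, and it vanishes only on Markov chains by data processing. For decomposition, discard $B'$ after recovery. For weak union, discard $B$ before recovery. For contraction, compose the two recovery channels and add their errors.

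For symmetry and contraction, take $K$ and use Propositions~\ref{prop:Krobust} and~\ref{prop:Krules}. If $K=0$, then the state is a Markov chain by \eqref{eq:petz}.
\end{proof}

\subsection{Smooth conditional mutual information}

One-shot chain rules usually change the smoothing parameter $\epsilon$ and include corrections such as $\log(1/\epsilon)$. The next theorem allows both. It applies because the derivation in Corollary~\ref{cor:every} is the same however strongly the target state is correlated.

\begin{theorem}\label{thm:smooth}
For each $\epsilon\in(0,1)$, let $J^\epsilon$ be a real-valued function of tripartite states, with the same conventions as for measures. Suppose that for every $\epsilon$ there are an $\epsilon'\in(0,1)$ and a non-decreasing function $\chi_\epsilon:\mathbb R\to\mathbb R$, independent of the state and the dimensions, such that:
\begin{enumerate}
\item $J^\epsilon(A;B|C)\leq\chi_\epsilon(0)$ whenever $A\perp B|C$ holds to within $\epsilon'$.
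\item For each of the four rules and each $\lambda\in\mathbb R$, $J^\epsilon\leq\chi_\epsilon(\lambda)$ on the conclusion whenever $J^{\epsilon'}\leq\lambda$ on each hypothesis.
\end{enumerate}
Then for every $\epsilon$, the function $J^\epsilon(A;B|C)$ is bounded above on the set of all states with $A$ classical. In particular, if such a state has $I(A;B|C)_\rho>0$, then $\frac1mJ^\epsilon(A^m;B^m|C^m)_{\rho^{\otimes m}}$ does not converge to $I(A;B|C)_\rho$.
\end{theorem}

\begin{proof}
Take the derivation of Corollary~\ref{cor:every}. We claim that for each of its statements and each $\epsilon$ there are $\delta>0$ and $\lambda<\infty$ such that $J^\epsilon\leq\lambda$ on that statement whenever all premises hold to within $\delta$. At a leaf, this is the first assumption. At any other statement, apply the claim to its children with $\epsilon'$, and use the second assumption. At the root, Corollary~\ref{cor:every} gives one bound valid for all states with $A$ classical. Tensor powers of such states again have a classical first system, so the upper limit of the normalized sequence is at most zero.
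\end{proof}

The first assumption holds whenever $J^\epsilon$ is the minimum, over an $\epsilon$-ball, of a quantity that vanishes on Markov chains.

\begin{remark}
On classical states, the assumptions of Theorems~\ref{thm:nogo} and~\ref{thm:smooth} can be met nontrivially. For the former, take $\gamma$ from \eqref{eq:gamma}. It is the trace distance to the Petz recovered state, so Proposition~\ref{prop:Krobust} shows that it is robust even when the nearby Markov chain is allowed to be quantum. For the latter, let
\begin{equation}
\imath=\log\frac{p(a,b|c)}{p(a|c)\,p(b|c)},\qquad
J^\epsilon=\min\{\lambda\geq0:\Pr[\imath>\lambda]\leq\epsilon\}.
\end{equation}
The first assumption follows from $\Pr[\imath>\log2]\leq2\gamma$. The second follows from the union bound, since $\imath$ is symmetric, satisfies \eqref{eq:chain} pointwise, and obeys $\Pr[\imath<-\lambda]\leq e^{-\lambda}$. By the law of large numbers, the rate of $J^\epsilon$ is $I(A;B|C)$.
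\end{remark}

\section{Conclusion and open questions}

We have shown that a single quantum system is enough to make the basic rules of conditional independence unstable in trace distance. Premises that hold to arbitrary accuracy can lead, through one fixed derivation, to a conclusion that fails completely. As a result, a nontrivial R\'enyi or smooth conditional mutual information must give up dimension-free robustness, symmetry, splitting, or contraction. With regard to the question of Datta and Wilde, the states with nearly zero $I_\alpha$, for $\alpha\in(0,1)$, include a dimension-free neighborhood of the Markov chains, and for that very reason they cannot inherit the full calculus of the exact zero set. We have not given a structural description of these states. The instability sets in slowly, since every fixed derivation holds up to a power of $\log\log d$.

Several questions remain. The exponent of $\log\log d$ in Corollary~\ref{cor:threshold} lies between $1$ and $18$, and we do not know its value. We also do not know the least number of systems or premises needed for a complete failure. Finally, it would be useful to identify the implications that are robust with no dependence on the dimension. By Theorem~\ref{thm:loglog}, these include all those that can be derived without splitting. A natural next case is the set of consequences of the local Markov conditions of a single quantum Bayesian network.

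\end{document}
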